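# HAMPEL'S PROBLEM OVER ALL ESTIMATES IN HIGH-DIMENSIONAL GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yohai and Zamar showed that residual admissible regression estimates have maximum bias of order at least $\sqrt\epsilon$. They also found the M-estimate of least variance under a bound on the coefficient of $\sqrt\epsilon$. We take up both questions for *all* estimates when the dimension $p$ and the sample size $n$ satisfy $p/n\to\kappa\in(0,1)$. The errors are Gaussian, and a fraction $\epsilon\to0$ of the observations is replaced by arbitrary points which do not depend on the errors.

First we prove that, at every design, every estimate with bounded risk has maximum bias at least $(1+o(1))\sqrt{\pi\kappa\epsilon/2}$. Then, for designs with a restricted isometry property, which include Gaussian designs, we show that this constant is sharp and find the exact trade-off between bias and efficiency. It is given by Hampel's variational problem with the $j$-th squared Hermite coefficient of the influence function, $j\ge3$, weighted by $(1-\kappa)^{-j}$. Equivariant estimates which do not know the error scale approach this frontier, even when the outliers have arbitrary leverage.

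*AMS subject classifications:* Primary 62F35; Secondary 62J05, 62C20.

*Key Words:* Maximum bias, generalized contamination sensitivity, Hampel's problem, proportional asymptotics.

## 1. Introduction

Let

$$y_i=x_i'\theta+\sigma u_i,\qquad 1\le i\le n, \tag{1.1}$$

where $\theta\in R^p$ and $\sigma>0$ are unknown and the $u_i$ are independent $N(0,1)$. The matrix $X$ with rows $x_i'$ is fixed and has rank $p<n$. Write $P=X(X'X)^{-1}X'$ and $Q=I-P$.

A *$k$-contamination* replaces at most $k$ of the pairs $(x_i,y_i)$ by arbitrary nonrandom points of $R^{p+1}$. It may depend on $X$, $\theta$, $\sigma$ and the method of estimation, but not on the errors. An *estimate* $T$ is any measurable function of the contaminated sample. Its maximum bias and maximum relative risk are

$$B_T(k)=\sup\frac{\|X(ET-\theta)\|}{\sigma\sqrt n},\qquad R_T(k)=\sup\frac{E\|X(T-\theta)\|^2}{\sigma^2p}. \tag{1.2}$$

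The suprema are over $\theta$, $\sigma$ and all $k$-contaminations, and $X$ is the uncontaminated design. We set $B_T(k)=\infty$ if some expectation does not exist. Least squares has $R_T(0)=1$, so $1/R_T(0)$ is the efficiency of $T$.

Hampel (1974) proposed minimizing the variance under a bound on the slope of the maximum bias at $\epsilon=k/n=0$. Krasker and Welsch (1982) carried this out in regression, but the slope of their estimates grows with $p$. Yohai and Zamar (1992) therefore turned to estimates based on the residuals. They proved that residual admissible estimates have bias of order at least $\sqrt\epsilon$, and called the coefficient of $\sqrt\epsilon$ the *generalized contamination sensitivity*. They then solved Hampel's problem for this sensitivity among M-estimates; see also Svarc, Yohai and Zamar (2002). For fixed $p$ the square root is avoidable, for instance by the projection estimates of Maronna and Yohai (1993).

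We show that when $p$ is proportional to $n$ the square root is unavoidable, and that the problem of Yohai and Zamar can be solved without restricting the class of estimates.

Let $Z$ be standard normal with density $\varphi$. Let $h_j$ be the orthonormal Hermite polynomials, and put $\hat\psi_j=E\psi(Z)h_j(Z)$. Define

$$v_\kappa(\psi)=1+\sum_{j\ge3}\frac{\hat\psi_j^2}{(1-\kappa)^j},\qquad V_\kappa(c)=\inf\{v_\kappa(\psi):\ \psi\text{ odd},\ \hat\psi_1=1,\ |\psi|\le c\}. \tag{1.3}$$

An empty infimum is $\infty$. For $\kappa=0$ this is Hampel's classical problem, which Huber's score function solves. Our main result says that if $p/n\to\kappa\in(0,1)$, the design has the restricted isometry property **A.3** below, and $1\le k_n=o(n)$, then

$$\inf\Big\{R_T(0):\ B_T(k)\le\gamma\sqrt{k/n}\ \text{ for }1\le k\le k_n\Big\}\longrightarrow V_\kappa(\gamma/\sqrt\kappa).$$

The closest earlier result is that of Iverson, Kamath, Mouzakis and Smith (2026). They show that changing a fraction $\epsilon$ of the sample can move any accurate estimate of a Gaussian mean by order $\epsilon+\sqrt{\epsilon p/n}$. A construction of Chen, Ding, Majid and McKelvie (2026) matches this up to logarithms. Their sensitivity is pathwise and their adversary may see the sample. They do not determine the constants or the trade-off with efficiency.

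Exact risks of M-estimates for $p/n\to\kappa$ are due to El Karoui et al. (2013) and Donoho and Montanari (2016). They were optimized by Bean et al. (2013) and Donoho and Montanari (2015). In those papers the errors, contaminated or not, are independent of the carriers, and the issue is variance.

The bias studied here is not visible in the minimax rate $\sqrt{p/n}+\epsilon$ for the total error (Gao, 2020). It matters because the random error is spread over $p$ directions, while the bias lies in one. For the estimates constructed below, the bias dominates the error of the worst linear contrast as soon as $k\to\infty$.

Section 2 proves the square root law for arbitrary estimates. Section 3 proves the lower bound in Hampel's problem. Section 4 constructs estimates which approach it and states the solution. Section 5 gives numerical bounds. The letter $C$ denotes constants which do not depend on $n$, $k$ or the contamination. Scalar functions act on vectors coordinatewise.

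## 2. The contamination sensitivity of arbitrary estimates

For the lower bounds we take $\sigma=1$ and contaminate only the responses. Let $\omega$ be odd with $0<E\omega^2(Z)<\infty$. Put $\|\omega\|_1=E|\omega(Z)|$ and $q=|\omega|\varphi/\|\omega\|_1$.

Given $L>0$ and $A\subset\{1,\dots,n\}$, let $E_A$ denote expectation in the following model. The mean $\mu=X\theta$ has law $N(0,L^2P)$. The $u_i$ are independent of $\mu$ and of each other, with density $q$ for $i\in A$ and $\varphi$ otherwise. The response is $y=\mu+u$.

Write $d=XT-\mu$. Given $\mu$ and $u_A$ the sample is an $|A|$-contamination, so $E_A\|d\|^2\le pR_T(|A|)$.

**LEMMA 2.1.** *Suppose that $1\le k\le n$ and $R_T(k-1)<\infty$. Then there is a set $A$ of size $k-1$ such that*

$$\sum_{i\notin A}\big\|E_A[d\,\omega(u_i)]\big\|^2\le\|\omega\|_1^2\,\frac{n-k+1}{k}\,nB_T^2(k). \tag{2.1}$$

PROOF. For $|S|=k$ and $i\in S$ put $\beta_{S,i}=E_S[d\operatorname{sign}\omega(u_i)]$. By the definition of $q$,

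$$E_{S\setminus\{i\}}[d\,\omega(u_i)]=\|\omega\|_1\,\beta_{S,i},$$

and both integrals converge absolutely by the Cauchy–Schwarz inequality. Under $E_S$ the variables $\operatorname{sign}\omega(u_i)$, $i\in S$, are orthonormal. Bessel's inequality gives

$$\sum_{i\in S}\|\beta_{S,i}\|^2\le E_S\big\|E_S[d\mid\mu,u_S]\big\|^2\le nB_T^2(k).$$

Sum over $S$ and group the terms according to $A=S\setminus\{i\}$. Since $\binom nk/\binom n{k-1}=(n-k+1)/k$, inequality (2.1) holds on average over $A$. ∎

**THEOREM 2.1.** *In model (1.1), let $X$ be any design of rank $p$ and let $1\le k\le p$. Every estimate with $R_T(k-1)<\infty$ satisfies*

$$B_T^2(k)\ \ge\ \frac\pi2\cdot\frac kn\cdot\frac{p-k+1}{n-k+1}.$$

PROOF. Take $\omega(u)=u$, so that $\|\omega\|_1^2=2/\pi$, and let $A$ be given by Lemma 2.1. Let $G$ be the matrix whose $i$-th column is $E_A[d\,u_i]$ for $i\notin A$ and zero otherwise. The vectors in the column space of $X$ which vanish on $A$ form a subspace of dimension at least $p-k+1$. Let $v$ be a unit vector in it.

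For fixed $y$, the derivative of the joint density of $(\mu,y)$ as $\mu$ moves along $v$ equals that density times $v'u-v'\mu/L^2$. Integration by parts, as in the van Trees inequality, gives

$$E_A\big[d\,(v'u-v'\mu/L^2)\big]=v.$$

Hence $\|Gv-v\|\le\{pR_T(k-1)\}^{1/2}/L$. Summing $\|Gv\|^2$ over an orthonormal basis of the subspace shows that the left side of (2.1) is at least $(p-k+1)(1-O(1/L))$, uniformly in $A$. Let $L\to\infty$. ∎

REMARK 2.1. For location and $k=1$ the bound is $B_T(1)\ge\sqrt{\pi/2}/n$, which corresponds to the gross error sensitivity of the median. For $p/n\to\kappa>0$ and $\epsilon=k/n\to0$ it is $B_T(k)\ge(1+o(1))\sqrt{\pi\kappa\epsilon/2}$.

## 3. A lower bound for Hampel's problem

Fix $\kappa\in(0,1)$, and put $t=1-\kappa$, $c_0=\sqrt{\pi/2}$ and $\|\psi\|_t^2=\sum_j\hat\psi_j^2t^{-j}$. We shall use Mehler's formula, valid for complex $a,b$ and $|\rho|<1$:

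$$\sum_{j\ge0}\rho^jh_j(a)h_j(b)=(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)}\Big\}. \tag{3.1}$$

**LEMMA 3.1.** *The function $V_\kappa$ is infinite for $c\le c_0$. For $c>c_0$ it is finite, convex and continuous, and the infimum in (1.3) is attained by a unique $\psi$, which is an entire function. As $c\downarrow c_0$, the product $(c-c_0)\log V_\kappa(c)$ stays between two positive constants depending on $\kappa$.*

PROOF. Let $\psi$ satisfy the constraints in (1.3), with $v=v_\kappa(\psi)<\infty$. By Cauchy–Schwarz and (3.1), its Hermite series defines an entire function with $|\psi(z)|^2\le Cve^{C|z|^2}$.

Suppose $c\le2$, and put $r=(1+\log v)^{1/2}$. Consider the upper and lower half-discs of radius $r$ about a point $a\in[-1,1]$. We have $\log|\psi|\le Cr^2$ on their arcs and $|\psi|\le2$ on their diameter. Seen from points within $1/(2r)$ of $a$, the arc has harmonic measure at most $C/r^2$. So $|\psi|\le C$ at those points, and Cauchy's estimate gives $|\psi'(a)|\le Cr$. Thus $|\psi|\le1/2$ on an interval about zero of length at least $1/(Cr)$, and

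$$c/c_0-1=E\big[|Z|\,(c-\psi(|Z|))\big]\ge\frac1{C(1+\log v)}.$$

This proves the first assertion and the lower bound in the last.

For the upper bound, let $J$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function $\tilde J$ vanishes outside $[-1,1]$. For $\nu\geq 1$ put

$$\psi_\nu(a)=2\int_0^{\nu a}J(x)\,dx=\frac1\pi\int_{-\nu}^{\nu}\tilde J(\xi/\nu)\,\frac{\sin\xi a}{\xi}\,d\xi.$$

Then $|\psi_\nu|\le1$ and $E\psi_\nu'(Z)\ge(1-C\nu^{-2})/c_0$. The generating function of the Hermite polynomials gives

$$\|\sin(\xi\,\cdot)\|_t^2=e^{-\xi^2}\sinh(\xi^2/t), \tag{3.2}$$

so $\|\psi_\nu\|_t\le e^{C\nu^2}$. Normalizing $\psi_\nu$ and taking $\nu^2$ to be a large multiple of $1/(c-c_0)$ proves finiteness and the upper bound.

The remaining assertions hold because (1.3) minimizes a squared Hilbert norm under closed constraints which are jointly convex in $(\psi,c)$. ∎

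From now on $X$, $p$, $k$ and $T$ depend on $n$. The lower bound uses two conditions.

**A.1.** $p/n\to\kappa\in(0,1)$.

**A.2.** $n^{-1}\sum_i|P_{ii}-\kappa|\to0$.

**THEOREM 3.1.** *Assume (1.1), **A.1** and **A.2**, and let $1\le k=o(n)$. If $\limsup B_T(k)/\sqrt{k/n}\le\gamma$, then*

$$\liminf R_T(k-1)\ge V_\kappa(\gamma/\sqrt\kappa).$$

PROOF. Passing to a subsequence, we may suppose that $R_T(k-1)\to v<\infty$. Put $c=\gamma/\sqrt\kappa$. Fix a nonzero odd bounded Lipschitz function $\omega$, take $L^2=n$, and let $A$ be given by Lemma 2.1. For a random vector $Y$ write $\|Y\|_A^2=E_A\|Y\|^2$. We bound $E_A[d'\omega(u)]$ from above and from below.

A vector $b$ in the column space of $X$ satisfies $|b_i|\le P_{ii}^{1/2}\|b\|$, and $\sum P_{ii}=p$. We apply this, (2.1) and Cauchy–Schwarz to the terms $i\notin A$. The terms $i\in A$ contribute at most $C\sqrt{kp}$. Hence

$$E_A[d'\omega(u)]\le p\,c\,\|\omega\|_1+o(p). \tag{3.3}$$

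For the lower bound write $d=Pu+M$, where $M=XT-Py$ is a function of $y$ and $PM=M$.

Compare the law of $(u,Py)$ with a reference law under which $u\sim N(0,I)$ and $Py\sim N(0,L^2P)$ are independent. The relative entropy is

$$(k-1)\int q\log(q/\varphi)+\frac{E_A\|Pu\|^2}{2L^2}\le Ck.$$

Observing $y$ is the same as observing $(Qu,Py)$. Under the reference law $Pu$ is independent of this pair. By the chain rule, the conditional law of $Pu$ given $y$ has mean relative entropy at most $Ck$ with respect to $N(0,P)$.

Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance to a standard Gaussian law is at most twice the relative entropy. Consequently, if $F$ is $C$-Lipschitz and $\bar F(r)=EF(r+\xi)$ with $\xi\sim N(0,P)$, then

$$\big\|E_A[F(u)\mid y]-\bar F(Qu)\big\|_A\le C\sqrt k. \tag{3.4}$$

Take first $F(u)=Pu$, for which $\bar F(Qu)=0$. Since $\|Pu\|_A^2=p+O(k)$, we get

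$$pR_T(k-1)\ge\|d\|_A^2\ge p-Ck+\|M\|_A^2-C\sqrt k\,\|M\|_A.$$

Therefore $v\ge1$ and $\|M\|_A^2\le p(v-1)+o(p)$.

Next take $F(u)=P\omega(u)$. Couple $u$ with a standard Gaussian vector $u^0$ which agrees with it off $A$. Since $\bar F$ is Lipschitz, replacing $\bar F(Qu)$ by $\bar F(Qu^0)$ changes its norm by at most $C\sqrt k$. Let $u^1$ be a conditionally independent copy of $u^0$ given $Qu^0$. The cross-covariance of $u^0$ and $u^1$ is $Q$, so

$$E\|\bar F(Qu^0)\|^2=E[\omega(u^0)'P\,\omega(u^1)]=\sum_{j\text{ odd}}\hat\omega_j^2\sum_{i,l}P_{il}Q_{il}^{\,j}.$$

For $j=1$ the inner sum is $\operatorname{tr}PQ=0$. For odd $j$ the terms with $i\ne l$ equal $-P_{il}^{\,j+1}\le0$. By **A.1** and **A.2**, $p^{-1}\sum_iP_{ii}Q_{ii}^{\,j}\to t^j$, and these averages are at most one. Hence

$$E\|\bar F(Qu^0)\|^2\le p\sum_{j\ge3}\hat\omega_j^2t^j+o(p).$$

Now $E_A[(Pu)'\omega(u)]=p\hat\omega_1+O(k)$, and $E_A[M'\omega(u)]=E_A\big[M'E_A[F(u)\mid y]\big]$. Applying Cauchy–Schwarz and (3.4) to the last expression, and comparing with (3.3), we obtain

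$$\hat\omega_1-\Big\{(v-1)\sum_{j\ge3}\hat\omega_j^2t^j\Big\}^{1/2}\le c\,\|\omega\|_1. \tag{3.5}$$

By continuity, (3.5) holds for every odd $\omega\in L^2(\varphi)$.

The left side of (3.5) is the minimum of $E\psi(Z)\omega(Z)$ over the compact convex set $\{\psi\text{ odd}:\hat\psi_1=1,\ v_\kappa(\psi)\le v\}$. The right side is its maximum over the closed convex set $\{\psi\text{ odd}:|\psi|\le c\}$. So the two sets cannot be strictly separated, and they intersect. Thus $V_\kappa(c)\le v$. ∎

REMARK 3.1. An entire bounded nonconstant function on the line is neither flat nor linear on any interval. The optimal $\psi$ therefore differs in form from both Huber's function and that of Yohai and Zamar. Moreover, the efficiency $1/V_\kappa(c)$ tends to zero exponentially fast in $1/(c-c_0)$, whereas $1/V_0(c_0)=2/\pi$.

## 4. Estimates which approach the bound

We strengthen **A.2** to a restricted isometry condition, of the kind introduced by Candès and Tao (2005). Matrix norms are operator norms.

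**A.3.** There is a constant $K$ such that $\|P_{SS}-(p/n)I\|\le K(|S|/n)^{1/3}$ for all large $n$ and all $S\subset\{1,\dots,n\}$.

Put $\ell(s)=s\log(en/s)$ and $\ell(0)=0$. On $[0,n]$ this function is increasing, concave and subadditive. Also $s\le\ell(s)\le n$ and $\binom ns\le e^{\ell(s)}$.

We use two standard facts about an $L$-Lipschitz real function of a standard Gaussian vector (see Ledoux, 2001). Its variance is at most $L^2$, and it exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.

**LEMMA 4.1.** *(a) Let $N\le n$ and $u\sim N(0,I_N)$, and let $F:R^N\to R^N$ be $L$-Lipschitz. Put $C_0=56$. With probability at least $1-n^{-3}$,*

$$\|(F(u)-EF(u))_S\|^2\le C_0L^2\ell(|S|)\quad\text{for all }S.$$

*(b) If the $x_i$ are drawn independently from $N(0,\Sigma)$ with $\Sigma$ nonsingular, then **A.3** holds almost surely with an absolute constant $K$.*

PROOF. (a) For each $S$ of size $s\geq1$, apply Gaussian concentration at the points of a $1/2$-net of the unit sphere of $R^S$ having at most $5^s$ elements. The failure probability for size $s$ is at most

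$$e^{\ell(s)}5^se^{-7\ell(s)}\le e^{-4\ell(s)}\le n^{-4}.$$

(b) The column space is uniformly distributed. By concentration on the sphere, a fixed unit vector $v$ satisfies $\Pr(|v'Pv-p/n|>x)\le2e^{-nx^2/C}$. The same union bound, with $1/4$-nets, gives $\|P_{SS}-(p/n)I\|\le C\{\ell(|S|)/n\}^{1/2}$ for all $S$, with probability at least $1-2n^{-3}$. Now use $\{x\log(e/x)\}^{1/2}\le Cx^{1/3}$ and the Borel–Cantelli lemma. ∎

A leave-one-out least squares residual is the true error plus an independent normal variable of variance close to $\tau^2=\kappa/t$. Applying a score $\Psi$ to it produces the mean influence

$$\mathcal S\Psi(a)=E\Psi(a+\tau Z).$$

Since $Eh_j(\sqrt t\,a+\sqrt{1-t}\,Z)=t^{j/2}h_j(a)$, the $j$-th Hermite coefficient of $\mathcal S\Psi$ is $t^{j/2}$ times that of $\Psi(\cdot/\sqrt t)$. In particular,

$$\|\mathcal S\Psi\|_t^2=E\Psi^2(Z/\sqrt t). \tag{4.1}$$

A bounded $\mathcal S\Psi$ may come from a rapidly growing $\Psi$, and truncating such a score can destroy the bound. The next lemma shows that compactly supported scores nevertheless suffice.

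**LEMMA 4.2.** *Let $c>c_0$ and $v>V_\kappa(c)$. There is an odd, smooth, compactly supported $\Psi$ such that $\psi=\mathcal S\Psi$ satisfies $\hat\psi_1=1$, $\sup|\psi|<c$ and $v_\kappa(\psi)<v$.*

PROOF. By continuity of $V_\kappa$ there is an odd $\chi$ with $\hat\chi_1=1$, $\sup|\chi|<c$ and $v_\kappa(\chi)<v$.

Let $\mathcal B$ be the Banach space of odd continuous functions with finite norm $\sup|f|+\|f\|_t$. Let $\mathcal N$ be the closure in $\mathcal B$ of the functions $\mathcal S\Psi$ with $\Psi$ odd, smooth and compactly supported. By (4.1), $\mathcal N$ contains $\mathcal S\Psi$ for every odd Schwartz function $\Psi$. Taking Fourier transforms, we see that it contains

$$f_j(a)=e^{-\eta a^2}h_j(a)\qquad\text{for odd } j \text{ and } 0<\eta<1/(2\tau^2).$$

Fix $0<\rho_0<1$ and $0<z<1-\rho_0^2$. The recursion $ah_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives

$$\|a^{2m}h_j\|_t\le4^m\Big\{\frac{(j+2m)!}{j!}\Big\}^{1/2}t^{-m-j/2}\le m!\Big(\frac8{tz}\Big)^m\{t(1-z)\}^{-j/2}.$$

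Here we used $(2m)!\le4^m(m!)^2$ and $\binom{j+2m}{2m}z^{2m}(1-z)^j\le1$. Expanding the exponential, we find for small $\eta$ that

$$\|f_j-h_j\|_t\le\frac{16\eta}{tz}\{t(1-z)\}^{-j/2}.$$

Since $|\hat\chi_j|\le Ct^{j/2}$, the series $F_\rho=\sum_j\rho^j\hat\chi_jf_j$ converges in $\|\cdot\|_t$ for complex $|\rho|<\sqrt{1-z}$. Moreover, $\|F_{\rho_0}-\chi\|_t$ is as small as we wish if $\rho_0$ is taken close to one and then $\eta$ is taken small.

By (3.1),

$$F_\rho(a)=\frac1{\sqrt{2\pi(1-\rho^2)}}\int\exp\Big\{-\eta a^2-\frac{(b-\rho a)^2}{2(1-\rho^2)}\Big\}\chi(b)\,db.$$

Hence $\sup|F_{\rho_0}|\le\sup|\chi|<c$. For $\rho\in[0,\rho_0]$ the exponent is a negative definite quadratic form in $(a,b)$. Its real part stays negative definite on a connected complex neighbourhood of this segment. So $\rho\mapsto F_\rho$ is holomorphic there in the supremum norm as well, and hence in $\mathcal B$.

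The Taylor coefficients of this map at zero belong to $\mathcal N$. Its image in $\mathcal B/\mathcal N$ therefore vanishes identically, and $F_{\rho_0}\in\mathcal N$. It remains to approximate $F_{\rho_0}$ in $\mathcal B$ by some $\mathcal S\Psi$ and divide by the first Hermite coefficient, which is close to one. ∎

Take $\Psi$ from Lemma 4.2, and note that $E\Psi'(Z/\sqrt t)=\hat\psi_1=1$. Put $t_n=1-p/n$ and multiply $\Psi$ by a factor tending to one so that

$$E\Psi'(Z/\sqrt{t_n})=1. \tag{4.2}$$

Write $\Psi_s(x)=s\Psi(x/s)$ and $\Psi_0=0$. Put $K_1=3K/t_n$ and $\Lambda=16C_0/t_n^2$. Fix $\epsilon_1\in(0,1/3)$ so small that, for all large $n$,

$$K_1(3\epsilon_1)^{1/3}\le t_n/2,\qquad\Lambda\,\ell(2\epsilon_1n)\le n. \tag{4.3}$$

**DEFINITION 4.1.** The estimate $T_\Psi$ is obtained in three steps.

1. Find the least $m\le\epsilon_1n$ such that deleting at most $m$ observations leaves a design $\tilde X$ of rank $p$ whose hat matrix satisfies
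$$\|\tilde P_{SS}-(p/n)I\|\le K_1\{(|S|+m)/n\}^{1/3}\quad\text{for all }S.$$
Let $y$ be the vector of remaining responses and $\tilde Q=I-\tilde P$. If there is no such $m$, use least squares.

2. Among vectors $o$ whose support $D$ has size at most $\epsilon_1n$, minimize
$$\|\tilde Q(y-o)\|^2\{1+\Lambda\ell(|D|)/n\}.$$
Put $r^*=\tilde Q(y-o)$, $W^*=r^*/t_n$ and $s^2=\|r^*\|^2/(nt_n)$.

3. Set
$$T_\Psi=(\tilde X'\tilde X)^{-1}\tilde X'\{y-o-W^*+\Psi_s(W^*)\}.$$

Ties between index sets are broken by a fixed ordering. On samples of full rank the estimate is regression, scale and affine equivariant.

The penalty in Step 2 is of the type studied by Birgé and Massart (2001). Step 3 is a one-step estimate in the sense of Bickel (1975), built on approximate leave-one-out residuals. The role of such residuals in high dimension was brought out by El Karoui et al. (2013).

Call $\lambda\in R^p$ a *standardized contrast* if $\lambda'(X'X/n)^{-1}\lambda=1$.

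**THEOREM 4.1.** *Assume (1.1), **A.1** and **A.3**. Let $\gamma>\sqrt{\pi\kappa/2}$ and $v>V_\kappa(\gamma/\sqrt\kappa)$. Let $T=T_\Psi$, with $\Psi$ given by Lemma 4.2 for $c=\gamma/\sqrt\kappa$. There is $\epsilon_0>0$ such that, for all large $n$ and all $1\le k\le\epsilon_0n$,*

$$B_T(k)\le\gamma\sqrt{k/n},\qquad R_T(0)\le R_T(k)\le v.$$

*Moreover, under every $k$-contamination and for every standardized contrast,*

$$\{\operatorname{Var}(\lambda'T)\}^{1/2}\le C\sigma\{n^{-1/2}+(k/n)^{1/2+1/7}\}. \tag{4.4}$$

PROOF. By equivariance take $\theta=0$ and $\sigma=1$. Put $\epsilon=k/n$, and write $t$ for $t_n$. We take $\epsilon_0\le\epsilon_1$ small enough for all the bounds below. Terms $o(1)$ are uniform in $k$ and in the contamination.

*(i) The retained design.* Let $A_0$ be the set of replaced observations. By **A.3**, $Q_{A_0A_0}\succeq(t/2)I$. Deleting $A_0$ therefore leaves a design of rank $p$. By Woodbury's identity its hat matrix has blocks

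$$P_{SS}+P_{SA_0}Q_{A_0A_0}^{-1}P_{A_0S}.$$

With $\delta=K\{(|S|+k)/n\}^{1/3}$, this block is within $\min(1,\delta+2\delta^2/t)\le3\delta/t$ of $(p/n)I$. Hence Step 1 succeeds with $m\le k$. Its outcome does not depend on the errors.

Let $A$ be the set of replaced observations which are retained. Let $J$ index the rows of $X$ which were replaced or deleted, so that $|J|\le2k$. Since $\|X_Jb\|^2\le\|P_{JJ}\|\,\|Xb\|^2$, we have

$$\|Xb\|^2\le\frac{\|(\tilde Xb)_{A^c}\|^2}{t-C\epsilon^{1/3}}\qquad\text{for all }b\in R^p. \tag{4.5}$$

From here on $P$ and $Q$ refer to $\tilde X$. They satisfy

$$\|Q_{SS}-tI\|\le K_1\{(|S|+k)/n\}^{1/3}\quad\text{for all }S. \tag{4.6}$$

Write $y=u+a$, where $u$ is standard Gaussian, $a_j=y_j-u_j$ for $j\in A$, and $a_j=0$ otherwise. The values $y_j$, $j\in A$, are nonrandom. Put

$$r=Qu,\qquad W=r/t,\qquad z=a-o,\qquad U=A\cup D,\qquad\Delta=Qz/t.$$

Then $z$ is supported on $U$ and $W^*=W+\Delta$. With $g_s(x)=\Psi_s(x)-x$ and $g=g_1$, the fitted vector is

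$$\hat\mu=\tilde XT=P\{u+z+g_s(W+\Delta)\}. \tag{4.7}$$

*(ii) The effect of Step 2.* Comparing $o$ with the candidate $a$ gives

$$\|r^*\|^2\{1+\Lambda\ell(|D|)/n\}\le\|r\|^2\{1+\Lambda\ell(k)/n\}. \tag{4.8}$$

By (4.3) and (4.6), $\|r^*-r\|^2=z'Qz\ge(t/2)\|z\|^2$. Hence $\|z\|\le C\|u\|$ and $\|\hat\mu\|\le C\|u\|$ for every $u$.

Let $\Omega_1$ be the event that $\|r_S\|^2\le C_0\ell(|S|)$ for all $S$ and $|\,\|r\|^2-nt\,|\le k+n^{2/3}$. By Lemma 4.1(a) and the chi-square tail bound, it has probability at least $1-2n^{-3}$. On $\Omega_1$,

$$\|r^*\|^2-\|r\|^2=2r'z+z'Qz\ge\frac t4\|z\|^2-\frac4t\|r_U\|^2\ge\frac t4\big\{\|z\|^2-\Lambda\ell(|U|)\big\}. \tag{4.9}$$

By (4.3) it follows that $\|r^*\|^2\ge nt/2$, while $\|r\|^2\le2nt$. Insert these bounds and (4.9) in (4.8), and use $\ell(|U|)\le\ell(k)+\ell(|D|)$. This gives the first inequality below, and (4.8) and (4.9) then give the second:

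$$\|z\|^2+\Lambda\ell(|D|)\le9\Lambda\ell(k),\qquad|s-1|\le C\epsilon^{1/3}. \tag{4.10}$$

In particular $|U|\le\ell(|U|)\le10\ell(k)$.

Let $j\in D$. The normal equations give $r_j^*=0$. Setting $o_j$ to zero would raise the residual sum of squares by at most $o_j^2$, and would lower $\ell(|D|)$ by at least $\log(n/|D|)$. Minimality therefore forces $o_j^2\ge\log(n/|D|)/C$. For small $\epsilon_0$ this puts $o_j$ outside the support of $\Psi_s$. Consequently, on $\Omega_1$,

$$\Psi_s(W_j^*+o_j)=\Psi_s(W_j^*)\quad\text{for every }j. \tag{4.11}$$

Indeed both sides vanish for $j\in D$, and $o_j=0$ otherwise.

*(iii) An expansion.* Define

$$\xi=\Psi(W+a)-\Psi(W),\qquad Y=u+g(W)+\xi.$$

We show that for each fixed unit vector $w$ with $Pw=w$,

$$\{E(w'\hat\mu-w'Y)^2\}^{1/2}\le C\epsilon^{1/7}\sqrt k. \tag{4.12}$$

Let $S_0$ index the $M=\lceil n\sqrt\epsilon\rceil$ coordinates of $w$ which are largest in absolute value. Then $|w_i|\le M^{-1/2}$ off $S_0$. Put $\zeta_i=w_ig'(W_i)$ for $i\notin S_0$, and $\zeta_i=0$ otherwise.

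By (4.6), $\operatorname{Var}W_i=1/t+O(\epsilon^{1/3})$. So (4.2) gives $\|E\zeta\|\le C\epsilon^{1/3}$. The map $u\mapsto Q\zeta$ is $CM^{-1/2}$-Lipschitz. Let $\Omega$ be the intersection of $\Omega_1$ with the event of Lemma 4.1(a) for this map.

On $\Omega$ we have $|U|\le M$ and $\ell(|U|)/M\le C\epsilon^{1/3}$. It follows, using (4.6) for the second inequality, that

$$\|\zeta_U\|+\|(Q\zeta)_U\|\le C\epsilon^{1/6},\qquad\|(\Delta-z)_{U\cup S_0}\|\le C\epsilon^{1/6}\|z\|. \tag{4.13}$$

By (4.7), $w'\hat\mu=w'\{u+g_s(W)+b\}$, where

$$b_i=z_i-\Delta_i+\Psi_s(W_i^*)-\Psi_s(W_i).$$

We treat two groups of coordinates, working on $\Omega$.

First let $i\in U\cup S_0$. Since $W_i+a_i=W_i^*+o_i-(\Delta_i-z_i)$, identity (4.11) gives

$$|b_i-\Psi_s(W_i+a_i)+\Psi_s(W_i)|\le C|\Delta_i-z_i|.$$

Also $\sup|\Psi_s-\Psi|\le C|s-1|$, and at most $k$ of the $a_i$ are nonzero. By (4.10) and (4.13),

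$$\|(b-\xi)_{U\cup S_0}\|\le C\epsilon^{1/6}\ell(k)^{1/2}.$$

Next let $i\notin U\cup S_0$. Then $\xi_i=z_i=0$, and Taylor's formula gives

$$b_i=g'(W_i)\Delta_i+O(\Delta_i^2+|s-1|\,|\Delta_i|).$$

The linear terms contribute to $w'b$ the amount

$$\sum_{i\notin U}\zeta_i\Delta_i=(Q\zeta)_U'z_U/t-\zeta_U'\Delta_U,$$

which is at most $C\epsilon^{1/6}\|z\|$ in absolute value by (4.13). The remainders contribute at most $C(M^{-1/2}\|z\|^2+|s-1|\,\|z\|)$. Altogether, on $\Omega$,

$$|w'(b-\xi)|\le C\epsilon^{1/6}\ell(k)^{1/2}\le C\epsilon^{1/7}\sqrt k.$$

It remains to replace $g_s(W)$ by $g(W)$. For fixed $\alpha\in[1/2,2]$, the derivative $\partial_\alpha w'\Psi_\alpha(W)$ is an odd $C$-Lipschitz function of $u$, so its second moment is bounded. Integrating its absolute value over $|\alpha-1|\le C\epsilon^{1/3}$ shows that $1_\Omega\,w'\{g_s(W)-g(W)\}$ has $L^2$ norm at most $C\epsilon^{1/3}$.

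Finally, $\Pr(\Omega^c)\le3n^{-3}$, and $|w'\hat\mu-w'Y|\le C(\|u\|+\sqrt k)$ always. By Hölder's inequality, $\Omega^c$ contributes at most $Cn^{-1/4}\le C\epsilon^{1/4}$. This proves (4.12).

*(iv) Bias and contrasts.* The vector $\beta=EY=E\xi$ is supported on $A$. For $j\in A$ we have $\beta_j=E\Psi(y_j+W_j-u_j)$. The variable $W_j-u_j$ is centered normal with variance

$$Q_{jj}/t^2-2Q_{jj}/t+1=(1-t)/t+O(\epsilon^{1/3}).$$

Hence $|\beta_j|\le\sup|\psi|+C\epsilon^{1/3}+o(1)$, whatever the value of $y_j$.

By (4.12), $\|E\hat\mu-P\beta\|\le C\epsilon^{1/7}\sqrt k$. By (4.6),

$$\|(P\beta)_{A^c}\|^2=\beta_A'(P_{AA}-P_{AA}^2)\beta_A\le\{t(1-t)+C\epsilon^{1/3}\}\|\beta\|^2.$$

Applying (4.5) to $b=ET$, we find

$$\|X\,ET\|\le\big\{\sqrt\kappa\,\sup|\psi|+C\epsilon^{1/7}+o(1)\big\}\sqrt k.$$

Since $\sqrt\kappa\sup|\psi|<\gamma$, this proves the bound on $B_T(k)$.

For a standardized contrast, (4.5) shows that $\lambda'T=w'\hat\mu$ with $Pw=w$ and $\|w\|^2\le C/n$. As $Y$ is a $C$-Lipschitz function of $u$, (4.4) follows from (4.12).

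*(v) Risk.* Put $\hat\mu_0=P\{u+g(W)\}$. By (4.7), (4.10) and the bound $\|\hat\mu\|\le C\|u\|$ off $\Omega_1$,

$$E\|\hat\mu-\hat\mu_0\|^2\le C\epsilon^{2/3}n.$$

Since $Pu$ and $W$ are independent, $E\|\hat\mu_0\|^2=p+E\|Pg(W)\|^2$.

Let $Z_i=r_i/Q_{ii}^{1/2}$ and $G(x)=g(x/\sqrt t)$. By (4.6), replacing each $g(W_i)$ by $G(Z_i)$ changes the vector by at most $C\epsilon^{1/3}\sqrt n$ in $L^2$. For $i\ne l$, the correlation of $Z_i$ and $Z_l$ has the sign of $-P_{il}$. Since $G$ is odd, its Hermite expansion shows that $P_{il}\,EG(Z_i)G(Z_l)\le0$. Therefore

$$E\|\hat\mu\|^2\le p\{1+EG^2(Z)+C\epsilon^{1/3}\}.$$

By (4.2), $EG^2(Z)=E\Psi^2(Z/\sqrt t)-1/t$, and by (4.1) this tends to $v_\kappa(\psi)-1$.

Finally, $\|XT\|^2\le\|\hat\mu\|^2+\|X_JT\|^2$. By (4.5), $X_JT=H\hat\mu$ for a nonrandom matrix $H$ with at most $2k$ rows and $\|H\|\le C$. Each coordinate of $H\hat\mu_0$ is centered and $C$-Lipschitz in $u$. So $E\|X_JT\|^2\le C(k+\epsilon^{2/3}n)$. We conclude that

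$$R_T(k)\le v_\kappa(\psi)+C\epsilon^{1/3}+o(1),$$

which is at most $v$ for small $\epsilon_0$ and large $n$. ∎

We can now state the solution of Hampel's problem.

**THEOREM 4.2.** *Assume (1.1), **A.1** and **A.3**. Let $1\le k_n=o(n)$ and $\gamma>0$. All infima below are over arbitrary estimates.*

*(a) The optimal risk at the uncontaminated model satisfies*

$$\inf\big\{R_T(0):\ B_T(k)\le\gamma\sqrt{k/n}\text{ for }1\le k\le k_n\big\}\to V_\kappa(\gamma/\sqrt\kappa).$$

*(b) The same limit holds when bias and risk are both evaluated at the single level $k_n$:*

$$\inf\big\{R_T(k_n):\ B_T(k_n)\le\gamma\sqrt{k_n/n}\big\}\to V_\kappa(\gamma/\sqrt\kappa).$$

*(c) The minimax bias satisfies*

$$\inf\{B_T(k_n):\ R_T(k_n)<\infty\}\sim\sqrt{\frac{\pi\kappa}2\cdot\frac{k_n}n}.$$

*(d) If also $k_n\to\infty$, then*

$$\inf_T\ \sup\ \sigma^{-2}E\{\lambda'(T-\theta)\}^2\sim\frac{\pi\kappa}2\cdot\frac{k_n}n,$$

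*where the supremum is over $\theta$, $\sigma$, standardized contrasts and $k_n$-contaminations.*

PROOF. Conditions **A.1** and **A.3** imply **A.2**. The lower bounds in (a) and (b) follow from Theorem 3.1, with $k=1$ and $k=k_n$ respectively. When the limit is finite, the upper bounds follow from Theorem 4.1 by letting $v\downarrow V_\kappa(\gamma/\sqrt\kappa)$.

Part (c) follows from Theorem 2.1, and from Theorem 4.1 with $\gamma\downarrow\sqrt{\pi\kappa/2}$.

If the supremum in (d) is finite, then so is $R_T(k_n)$, and the supremum is at least $B_T^2(k_n)$. This gives the lower bound. The upper bound follows as in (c), because the variance in (4.4) is $o(k_n/n)$. ∎

REMARK 4.1. The mean influence function which defines the frontier is not the score to be applied to the residuals. The score is its Gaussian deconvolution, and the weights $(1-\kappa)^{-j}$ in (1.3) are the cost of that deconvolution.

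REMARK 4.2. Steps 1 and 2 are combinatorial searches, and we make no claim of polynomial running time. We have not determined the frontier for non-Gaussian errors, for designs with substantially unequal leverages, for a fixed positive $\epsilon$, or for outliers chosen after seeing the errors.

## 5. Numerical bounds for the frontier

Again let $t=1-\kappa$. Three elementary bounds locate $V_\kappa$ closely. The first compares it with Hampel's classical curve:

$$1+t^{-3}\{V_0(c)-1\}\le V_\kappa(c)\le V_0(t^{3/4}c). \tag{5.1}$$

The left inequality is immediate from (1.3). For the right one, put $\rho=t^{3/4}$ and let $\psi$ satisfy the constraints with bound $\rho c$. The function $\rho^{-1}E\psi(\rho a+\sqrt{1-\rho^2}Z)$ is bounded by $c$ and has coefficients $\rho^{j-1}\hat\psi_j$. It remains to note that $\rho^{2j-2}\le t^j$ for $j\ge3$. In particular, $V_\kappa(c)\to V_0(c)$ as $\kappa\to0$, for $c>c_0$.

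Second, the trial function $x^{-1/2}e^{x/2}\sin(\sqrt x\,a)$ and (3.2) give

$$V_\kappa(x^{-1/2}e^{x/2})\le1+\frac{\sinh(x/t)}x-\frac1t,\qquad x>0. \tag{5.2}$$

Third, apply Cauchy–Schwarz to $\psi(a)-a=\sum_{j\ge3}\hat\psi_jh_j(a)$ and sum the odd terms by (3.1). For every $a>0$,

$$c\ge a-\Big[\{V_\kappa(c)-1\}\Big\{\frac{e^{ta^2/(1+t)}-e^{-ta^2/(1-t)}}{2\sqrt{1-t^2}}-ta^2\Big\}\Big]^{1/2}. \tag{5.3}$$

Table 1 encloses the least sensitivity $\gamma$ compatible with efficiency $0.95$.

| $\kappa$ | lower bound | upper bound | obtained from |
|---|---|---|---|
| 0.01 | 0.163 | 0.166 | (5.1), Huber corner 1.345 |
| 0.10 | 0.543 | 0.561 | (5.1), Huber corners 1.48 and 1.345 |
| 0.25 | 0.963 | 0.996 | (5.3) with $a=2.55$; (5.2) with $x=0.362$ |
| 0.50 | 1.694 | 1.757 | (5.3) with $a=3.1$; (5.2) with $x=0.1975$ |

Table 1. Optimal generalized contamination sensitivity at efficiency 0.95.

For reference, Yohai and Zamar (1992) obtain $2.78$ for their optimal M-estimate and $3.10$ for the bisquare at this efficiency. Those values are for fixed $p$, and we have not recomputed them for $\kappa>0$.
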